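# Memory–Measurement Tradeoffs in Dynamic Filtering of Time-Varying Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic filters for sparse signals aim to use fewer measurements than frame-by-frame compressed sensing while passing only a compact summary between frames. This paper shows that the two aims conflict and determines the tradeoff. Consider an $S$-sparse state in $N$ dimensions with known permutation dynamics, $s$-sparse innovations and fresh Gaussian measurements. For $S\le N^{\alpha}$ with $\alpha<1/3$, and $s$ above a constant, a filter carrying $B$ bits needs
$$\min\{S,\ s+sN/B\}$$
measurements per frame, and this many suffice, up to logarithmic factors. We first prove that below this level every filter can be made essentially as inaccurate as the zero estimate. This holds with unlimited computation, an exactly known initial state and arbitrarily high signal-to-noise ratio, and the failure can last for a superpolynomial number of frames. We then give a polynomial-time filter, based on one $\ell_1$ program per frame, that attains the tradeoff. In particular, in this regime, filters that propagate only a sparse estimate have no worst-case advantage in measurement order over static recovery.

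## I. Introduction

A dynamic filter is largely defined by what it remembers. The Kalman filter keeps a mean and a full covariance, which is too expensive in high dimensions. Filters for sparse signals therefore keep much less: a previous estimate, its support, or a covariance restricted to that support. Charles, Balavoine and Rozell [1] compared two ways of passing information forward, called BPDN-DF and RWL1-DF, and found that the choice strongly affects how far a signal can be undersampled. Their comparison raises a question about all filters: how much information must pass between frames for a dynamics model to save measurements?

We study the model
$$x_n=F_nx_{n-1}+\nu_n,\qquad y_n=G_nx_n+\epsilon_n. \tag{1}$$
The $F_n$ are known signed permutations, which include static scenes and rigid shifts. The matrices $G_n\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1)$ entries and are redrawn at each frame, as in the tracking experiments of [1]. The noise vectors $\epsilon_n\sim\mathcal N(0,\sigma^2I)$ are independent. A signal is *admissible* if it is independent of the matrices and the noise and
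$$\|x_n\|_0\le S,\qquad \|\nu_n\|_0\le s,\qquad \|x_n\|\le b .$$
Here $b\ge\sigma>0$ and $\|\cdot\|$ is the Euclidean norm. Changing coordinates by $F_n\cdots F_1$ preserves these assumptions, so we take $F_n=I$ throughout.

A *$B$-bit filter* is a sequence of measurable maps
$$(w_n,\hat x_n)=\Phi_n(w_{n-1},G_n,y_n),\qquad w_n\in\{0,1\}^B, \tag{2}$$
with $w_0$ fixed. The maps may be randomized and may use unlimited time and working space. Earlier matrices and measurements are accessible only through $w_{n-1}$.

Section III gives a lower bound for all such filters. Section IV gives an algorithm, and Section V shows that the two match. The main proofs are in the Appendix. The symbols $C$ and $c$ denote positive constants whose values may change, and logarithms are natural unless marked otherwise.

## II. Background and Related Work

### A. Sparse Signal Estimation

We use two standard facts about basis pursuit de-noising (BPDN).

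**Fact 1** [2], [3]. Let $A$ be an $M'\times N$ standard Gaussian matrix with $M'\ge Cs\log(eN/s)$. With probability at least $1-2e^{-cM'}$, the following holds for every $s$-sparse $\nu$ and all $y,\rho$ with $\|y-A\nu\|\le\sqrt{M'}\rho$. Every minimizer of $\|v\|_1$ subject to $\|y-Av\|\le\sqrt{M'}\rho$ lies within $C\rho$ of $\nu$.

**Fact 2** [3], [4]. For fixed $\beta$ and $M\ge C_\beta S\log N$, penalized BPDN applied to one frame of (1) has error at most $\sigma$ with probability at least $1-N^{-\beta}$.

Thus $O(S\log N)$ measurements suffice with no memory.

### B. Sparsity in Dynamic Signals

Recursive methods include Kalman filtered compressed sensing (KF-CS) [5], modified-CS [6] and the filters of [1]; see [7] for a review. The guarantee for BPDN-DF in [1] assumes a restricted isometry property of order at least $S$ in every frame. So do the time-invariant bounds for modified-CS in [8], which also limit the number of small nonzero entries. These analyses leave open whether needing at least $S$ measurements is a feature of the proofs, of the algorithms, or of the information the algorithms retain.

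### C. Estimation with Limited Memory

The closest earlier work is that of Steinhardt and Duchi [9]. They show that the sample complexity of noisy sparse regression with $B$ bits grows in proportion to $N/B$. Related bounds cover hidden coordinates [10], distributed sparse estimation [11], and planted and other high-dimensional problems [12], [13]. Memory bounds for dense regression with little or no noise appear in [14], [15].

Those results concern a fixed unknown, which the learner eventually finds. In tracking, the total number of bits passed forward far exceeds $N$, and the filter may keep locating a constant fraction of the active coefficients. One must show that this partial knowledge never builds up into a lock on the signal, even when noise offers no cover.

Several of our tools are borrowed. Lemmas VII.1 and VII.2 are continuous versions of the density-restoring partition of Göös, Pitassi and Watson [16]. The tail bound in Lemma VII.3 adapts the presampling method of [17], [18]. Condition (5) below is a version of the spread condition of [19]. The interval rule in Section IV follows Lepski [20] and Goldenshluger and Nemirovski [21].

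## III. Dynamic Filtering with Limited Memory

The lower bound uses a signal made of many small random targets, a few of which are replaced in each frame. The targets that the filter has not located mask one another. Locating them takes about $N/B$ frames, and they are replaced sooner than that.

**Theorem III.1.** *For every $\delta\in(0,1/2]$ there is a constant $C$ with the following property. Let $h\ge\log N$, and let $K$ be an integer with $Ch^3\le K\le S$ and $C\le s\le K$. Define*
$$\omega=\begin{cases}0,& M\le(1-\delta)K,\\ (M/K)\log(2b/\sigma),&\text{otherwise,}\end{cases}\qquad L=\exp\Big(C\big(1+\sqrt{Mh/K}+\omega\big)\Big).$$
*Suppose that*
$$KL\le N^{1/3}\qquad\text{and}\qquad B\le\frac{sN}{h^2KL}. \tag{3}$$
*Then there are random admissible signals of each of the following two types:*

1. *Constant energy: $\|x_n\|=b$ for all $n\ge0$.*
2. *Growth from rest: $x_0=0$, and $\|x_n\|\ge\min\{b,\ \sigma2^{sn/(5K)-2}\}$ for $n\ge5K/s$.*

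*For either signal, every $B$-bit filter satisfies, with probability at least $1-e^{-h}$,*
$$\|\hat x_n-x_n\|\ge(1-\delta)\|x_n\|\qquad\text{for all } 5K/s\le n\le e^h. \tag{4}$$

The proof is in Appendices A–E. The signal distributions do not depend on the filter. The proof also allows the filter to consult all its earlier states, so it covers any method that records $B$ new bits per frame.

When $M\le(1-\delta)K$, condition (3) does not involve $b/\sigma$. The first signal is then never acquired during the stated period, however small the noise. The second signal drives the error exponentially upward from an exact initialization. If (3) holds with polynomial slack and $K$ is a power of $N$, then $h$ may be a small power of $N$.

**Corollary III.2.** *Fix $\delta\in(0,1/2]$, $\alpha<1/3$, $\tau>0$ and $\beta\ge1$. Suppose that $N$ is large, $C\le s\le S$, $\log^4N\le S\le N^\alpha$ and $B\le sN^{1-\tau}/S$. Then the conclusion of Theorem III.1 holds with $K=S$ and $h=\beta\log N$ whenever*
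$$M\le(1-\delta)S\qquad\text{or}\qquad M\log(2b/\sigma)\le cS\log N .$$

*Proof.* For small $c$, either condition gives $L\le N^{\min\{\tau,\,1/3-\alpha\}/2}$, which implies (3). ∎

The first threshold is sharp. With $S+1$ Gaussian measurements, exhaustive search recovers a fixed $S$-sparse frame as $\sigma\to0$. At bounded $b/\sigma$, the second threshold matches Fact 2.

The corollary covers several established filters when numbers are stored with polylogarithmic precision:

- RWL1-DF carries the solution of a weighted BPDN program, which can be taken to have at most $M$ nonzeros.
- Modified-CS and KF-CS carry $O(S)$ and $O(S^2)$ numbers when their support estimates have size $O(S)$.
- BPDN-DF is covered whenever its stored estimate has $O(S^2)$ nonzeros.

In the regime of the corollary, no choice of weights, thresholds or penalties lets these filters improve on the worst-case measurement order of static BPDN.

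## IV. Multiscale $\ell_1$ Dynamic Filtering

To do better, a filter must collect evidence about coefficients that it currently estimates as zero. The following filter scans the coordinates at several time scales. An integer $D$ with $1\le D\le S/s$ controls its memory. Define
$$J=\max\{1,\lceil\log_2(S/(sD))\rceil\},\qquad T=2^{J+1}D\le 4S/s,$$
$$e_n=\sigma+4b\,2^{-n/T},\qquad \tau_{j,n}=\frac{e_n}{\sqrt{300\,sDJ\,2^j}}.$$
The state consists of sparse tables $v_0,\dots,v_J\in\mathbb R^N$, initially zero, and some running sums. Set $\hat x_0=0$. Split each frame into two parts $(G',y')$ and $(G'',y'')$ with $M'=\lfloor M/2\rfloor$ rows each, and perform four steps.

**Step 1: remove the innovation.** Recompute $\hat x_{n-1}$ from the tables and solve
$$p_n\in\arg\min_p\|p-\hat x_{n-1}\|_1\quad\text{subject to}\quad\|y'-G'p\|\le2\sqrt{M'}\,e_{n-1}.$$

**Step 2: form a noisy view of the state.** Compute
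$$z_n=p_n+\frac1{M'}(G'')^T(y''-G''p_n),$$
and round its entries to multiples of $\sigma/(50N)$.

**Step 3: update the tables.** Let $v_0$ be $z_n$ with the entries of magnitude at most $\tau_{0,n}$ set to zero. For the other levels, fix a partition of the coordinates into $D$ groups of size at most $\lceil N/D\rceil$. Level $j\ge1$ visits the groups cyclically and spends $2^j$ consecutive frames on each. When a visit ends at frame $n$, that group's entries of $v_j$ are overwritten by the averages of $z$ over the visit. Averages of magnitude at most $\tau_{j,n}$ are replaced by zero.

**Step 4: combine the time scales.** Start from $v_J$. For $j=J-1,\dots,0$, clip each coordinate $i$ to the interval $v_j[i]\pm4\tau_{j,n}$. Project the result onto the ball of radius $b$ to obtain $\hat x_n$.

If a program is infeasible or the allotted memory overflows, the filter outputs zero from then on.

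**Theorem IV.1.** *Let $h\ge\log(2Nb/\sigma)$ and $M\ge CsD\,h\log(2S)$. The filter can be run with*
$$B\le C(N/D+S)\,h\log(2S)$$
*bits so that, for every admissible signal, with probability at least $1-e^{-h}$,*
$$\|\hat x_n-x_n\|\le 4b\,2^{-sn/(4S)}+\sigma\qquad\text{for all }n\le e^h .$$

The proof is in Appendix F. Like the bound in [1], this one has a transient term and a steady-state term. It allows $M\ll S$, and it needs neither an initial estimate nor a lower bound on the nonzero coefficients.

## V. The Memory–Measurement Tradeoff

**Theorem V.1.** *Fix $\alpha<1/3$ and $\beta>1$. There is a constant $C$ such that the following holds whenever $C\le s\le S\le N^\alpha$, $\sigma\le b\le N^\beta\sigma$ and $B\ge1$. Put*
$$M_0=\min\{S,\ s+sN/B\}.$$

1. *If $M\ge CM_0\log^4N$, there is a polynomial-time $B$-bit filter whose error on any admissible signal is at most $2\sigma$ at every frame $N\le n\le N^\beta$.*
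2. *If $s\le M\le M_0/(C\log^5N)$, there is a random admissible signal with $x_0=0$ on which any $B$-bit filter has error at least $b/2$ at every frame $N\le n\le N^\beta$.*

*Each conclusion holds with probability at least $1-N^{-\beta}$.*

The omitted range $M<s$ has fewer measurements than one innovation has degrees of freedom.

*Proof.* For part 1, take $D=\lceil C'N\log^2N/B\rceil$, so that $sD\le C''(s+sN/B)\log^2N$. If $D\le S/s$, then $N/D\ge S$, and Theorem IV.1 applies with $h=(\beta+2)\log N$. Its transient term is below $\sigma$ for $n\ge N$. If $D>S/s$, then $S\le C''M_0\log^2N$, and Fact 2 applies.

For part 2, use the second signal of Theorem III.1 with $\delta=1/2$, $h=\beta\log N$ and $K=\lceil C'Mh^3\rceil$. Then $s\le K\le S$, $\omega=0$ and $L=O(1)$. The hypothesis gives $M_0\ge2s$, hence $M_0\le2sN/B$, and (3) follows. Finally, $\|x_n\|=b$ for $n\ge N$. ∎

Up to logarithms there are three regimes. Below $sN/S$ bits, memory saves no measurements. Between $sN/S$ and $N$ bits, the product $MB$ must be about $sN$. Beyond $N$ bits, further memory saves nothing, so a full covariance matrix is unnecessary for these dynamics.

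## VI. Conclusions

The measurement savings available from a dynamics model are governed by the information that a filter retains. For very sparse signals, a sparse estimate retains too little. A few running averages per coordinate reduce the requirement from the sparsity of the state to that of the innovation.

Three limitations remain. The lower bound requires $K$ below $N^{1/3}$, and the logarithmic factors do not match. The algorithm is analyzed only for signed permutation dynamics. Finally, the lower bound relies on the recursive form (2). It does not apply to a method that stores old measurements and regenerates their matrices from a seed.

## VII. Appendix

We prove Theorem III.1 by following an observer who sees everything that the filter stores. When the observer learns too much about some targets, we disclose those targets completely. Appendix A shows that each disclosure uses up information. Appendices B–D bound the information supplied by one frame. Appendix E concludes that few targets are disclosed during their lifetimes.

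### A. Restoring a bounded density

Densities in this subsection are taken with respect to a finite product of probability measures. For $f\ge0$, write $f_I$ for the result of integrating out the coordinates outside $I$.

**Lemma VII.1.** *Let $f$ be a probability density and $\kappa>0$. There is a measurable partition into sets $E_A$, indexed by the subsets $A$ of coordinates, such that $f^A=f1_{E_A}$ satisfies:*

1. *$f^A_I\le e^{\kappa|I|}$ whenever $I\supsetneq A$.*
2. *$f^A_A>e^{\kappa|A|}$ on $E_A$ whenever $A\ne\emptyset$.*

*Proof.* Process the nonempty sets $A$ in order of nonincreasing size. Let $g$ be $f$ restricted to the points not yet assigned. Assign to $E_A$ the remaining points at which $g_A>e^{\kappa|A|}$. This test depends only on the coordinates in $A$, which gives property 2. After this step the $A$-marginal of the remainder is at most $e^{\kappa|A|}$, and it can only decrease later. Let $E_\emptyset$ be the final remainder. Every $I\supsetneq A$ is processed before $A$, which gives property 1. ∎

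Call $f$ *dense* if $f_I\le2e^{\kappa|I|}$ for every $I$.

**Lemma VII.2.** *Let $z$ have density $f$. One can disclose a function of $z$, including a set $A$ and the values $z_A$, so that the conditional density $f'$ of the other coordinates is dense and*
$$f'(z_{A^c})\le f(z)\,e^{\zeta-\kappa|A|},\qquad \zeta\ge0,\qquad \mathbb E e^{\zeta/2}\le2 .$$

*Proof.* Disclose the set $A$ with $z\in E_A$, together with $z_A$. If $A\neq\emptyset$, the new density is $f^A/f^A_A$. By Lemma VII.1 it is dense and at most $fe^{-\kappa|A|}$, and we stop.

If $A=\emptyset$, the new density is $f^\emptyset/p$, where $p=\mathbb P(E_\emptyset)$. Add $\log(1/p)$ to $\zeta$, which starts at zero. If $p\ge1/2$, this density is dense and we stop. Otherwise repeat the procedure on it.

Each repetition has probability below $1/2$, so the procedure terminates almost surely. The moment bound follows by induction on a cap on the number of rounds, since $(1-p)+2\sqrt p\le2$, and then by monotone convergence. ∎

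### B. Compressing a spread pattern

Let $\gamma$ be a probability measure. A latent variable $z$ determines a set $\Gamma\subset[N]$. Values $g=(g_j)_{j\in\Gamma}$ have an arbitrary joint law with $z$, and $\mathcal G$ is an event determined by $(z,g)$. The vector $X$ equals $g$ on $\Gamma$ and has fresh independent $\gamma$-distributed entries elsewhere. A message $m=\phi(X)$ takes at most $e^{B}$ values. Its information density is
$$\iota=\log\frac{\mathbb P(m\mid z)}{\mathbb P(m)}.$$

**Lemma VII.3.** *Let $N$ be large and $\lambda\ge0$. Suppose that*
$$q\le N^{-2/3},\quad |\Gamma|\le qN,\quad N^{2/3}\le B\le2N,\quad 3\log N\le u\le N^{1/3},\quad \mathbb P(\mathcal G^c)\le2e^{-u}.$$
*Put $t=7q\sqrt{NB}+u$, and assume the inequalities of measures*
$$\mathbb P(\mathcal G,\ I\subset\Gamma,\ g_I\in\cdot)\le q^{|I|}\gamma^{I}\qquad\text{for all }I, \tag{5}$$
$$\mathbb P(\mathcal G,\ g_I\in\cdot\mid z)\le e^{\lambda|I|}\gamma^{I}\qquad\text{for }I\subset\Gamma,\ |I|\le t. \tag{6}$$
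*Then, for an absolute constant $C_0$,*
$$\mathbb E\iota\le C_0(1+qB),\qquad \mathbb P\big(\iota>(\lambda+3)t\big)\le7e^{-u}.$$

The planted entries may be strongly dependent. Even so, only about a fraction $q$ of the message can be informative about them.

*Proof of the mean bound.* Write $\mathbb P_0$ and $\mathbb E_0$ for the case $X\sim\gamma^N$. Define
$$p_j(m)=\mathbb P_0(m\mid X_1,\dots,X_j),\qquad d_j=\log\frac{p_j(\phi(X))}{p_{j-1}(\phi(X))}.$$
These variables satisfy
$$\mathbb E_0[d_j\mid X_1,\dots,X_j]\ge0,\quad \mathbb E_0e^{-d_j}\le1,\quad \sum_j\mathbb E_0d_j\le B,\quad (\mathbb E_0d_j^2)^{1/2}\le2(B+2). \tag{7}$$
The first quantity is a relative entropy, and the sum is the entropy of $m$. The last bound follows from $\mathbb P_0(-\log p_j(\phi(X))>B+v)\le e^{-v}$.

By (5), the law of $X$ restricted to $\mathcal G$ has density at most $(1+q)^N$ with respect to $\gamma^N$. Thus $\prod_je^{d_j}=1/\mathbb P_0(m)$ almost surely on $\mathcal G$. On that event,
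$$\mathbb E\left[\frac{\mathbb P(m\mid z,g)}{\mathbb P_0(m)}\prod_{j\in\Gamma}e^{-d_j}\,\Big|\,z,g\right]\le\sum_m\mathbb P(m\mid z,g)\int\prod_{j\notin\Gamma}\frac{p_j(m)}{p_{j-1}(m)}\,d\gamma^{\Gamma^c}\le1 .$$
For the last step, integrate in decreasing order of $j$, with $0/0=0$.

Let $Q$ be the equal mixture of the law of $m$ under $\mathbb P_0$ and the uniform law on messages. Data processing gives $\mathbb E\iota\le\mathbb E\log(\mathbb P(m\mid z,g)/Q(m))$. Applying Jensen's inequality to the last display yields
$$\mathbb E\iota\le\log2+B\,\mathbb P(\mathcal G^c)+\sum_j\mathbb E_0[W_jd_j], \tag{8}$$
where $W_j$ is the density of $\mathbb P(\mathcal G,\ j\in\Gamma,\ X\in\cdot)$.

Write $W_j=\mathbb E_0[W_j\mid X_j]+R_j$. The first term lies in $[0,q]$ by (5). By (7), these terms contribute at most $qB$ to (8).

To bound $R_j$, let $E_i$ denote integration over $X_i$. The Hoeffding decomposition gives
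$$R_j=\sum_{\emptyset\ne I\not\ni j}W_{j,I},\qquad W_{j,I}=\prod_{i\in I}(1-E_i)\prod_{i\notin I\cup\{j\}}E_i\ W_j .$$
Split $W_j$ according to the value of $\Gamma$. Each part depends only on $X_\Gamma$, so it contributes to $W_{j,I}$ only if $I\subset\Gamma$. After the integrations, the contributing parts sum to a function with values in $[0,q^{|I|+1}]$, by (5). Hence
$$|W_{j,I}|\le q(2q)^{|I|}.$$

Let $p\in\{2,12\}$ and $v=1/(p\sqrt N)\ge2q$. A product $W_{j,I_1}\cdots W_{j,I_p}$ has mean zero if some index belongs to exactly one of the sets. Also $\sum_i|I_i|\ge p$. Therefore
$$\mathbb E_0R_j^p\le q^p(2q/v)^p\big((1+v)^p-pv\big)^N\le e\,q^p(2pq\sqrt N)^p. \tag{9}$$

The function $\psi(d)=d+e^{-d}-1$ is at least $\min\{d^2,|d|\}/3$, and $\mathbb E_0\psi(d_j)\le\mathbb E_0d_j$. Considering in turn the cases $|d_j|\le1$, $|R_j|\le q$ and $|R_j|>q$ gives
$$|R_jd_j|\le R_j^2/q+3q\,\psi(d_j)+|d_j|R_j^6/q^5 .$$
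By (7), (9) and the Cauchy–Schwarz inequality,
$$\sum_j\mathbb E_0|R_jd_j|\le Cq^3N^2+3qB+CqB\,q^6N^4\le C(1+qB).$$
Together with (8), this proves the mean bound.

*Proof of the tail bound.* Call a message *common* if $\mathbb P_0(m)\ge e^{-2B}$. The probability that $\mathcal G$ holds and the message is not common is at most $e^{qN-B}\le e^{-u}$.

For each common $m$, apply Lemma VII.1 to $f=1_{\{\phi=m\}}/\mathbb P_0(m)$ with parameter $\theta=\sqrt{B/N}$. Since $f\le e^{2B}$, nonempty pieces have $|A|\le2\sqrt{NB}$. Put $w^A=f^A_A$ for $A\ne\emptyset$, and $w^\emptyset=1$. Then
$$\sum_A\int w^A\,d\gamma^A\le2,\qquad f^A_{A\cup\Gamma}\le e^{\theta qN}w^A .$$
Integrating the coordinates outside $A\cup\Gamma$ gives
$$\mathbb P(\mathcal G,\ m,\ X\in E_A\mid z)\le\mathbb P_0(m)\,e^{\theta qN}\,\mathbb E[1_{\mathcal G}\,w^A(X_A)\mid z]. \tag{10}$$

Average (10) over those $z$ with $|A\cap\Gamma|>t$. Apply (5) to each possible intersection $I$, and use
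$$\sum_{I\subset A,\ |I|>t}q^{|I|}\le e^{-t}(1+eq)^{|A|}.$$
After summing over $A$ and common $m$, the total probability is at most $2\exp((1+2e)q\sqrt{NB}-t)\le2e^{-u}$.

Let $\mathcal E$ be the event that $\mathcal G$ holds, $m$ is common, and the piece containing $X$ has $|A\cap\Gamma|\le t$. We have shown that $\mathbb P(\mathcal E^c)\le5e^{-u}$. By (6) and (10),
$$\mathbb P(\mathcal E,m\mid z)\le2e^{\theta qN+\lambda t}\,\mathbb P_0(m).$$
Both $1_{\mathcal E}\,\mathbb P(m\mid z)/\mathbb P(\mathcal E,m\mid z)$ and $\mathbb P_0(m)/\mathbb P(m)$ have mean at most one. Each therefore exceeds $e^u$ with probability at most $e^{-u}$. Outside all these exceptions,
$$\iota\le2u+\log2+\theta qN+\lambda t\le(\lambda+3)t. \qquad ∎$$

### C. The signal and the observer

Assume the hypotheses of Theorem III.1. Taking its constant large also makes $K$ and $N$ large. We may fix the filter's random seed. Set
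$$d=\lceil8/\delta\rceil,\quad \eta=\delta/16,\quad u=3h,\quad k=\lfloor K/d\rfloor,\quad k'=\lfloor s/(2d)\rfloor,\quad T=\lceil k/k'\rceil .$$
Then $K\le2dk$, $1\le k'\le k$, $k'T\le2k$ and $T\le5K/s$.

Choose $dk$ disjoint *cells* of $N_1=\lfloor N/K\rfloor$ coordinates, and group them into $k$ *lanes* of $d$ cells. A *target* consists of one uniformly random position in each cell of its lane and an independent uniform unit vector $\xi\in\mathbb R^d$. Targets are independent. A target of generation $i$ places the entries of $a_i\xi$ at its positions.

Initially each lane holds a target of generation zero. In every frame, the next $k'$ lanes in cyclic order have their targets replaced by targets of the next generation. For the first signal take $a_i=b/\sqrt k$. For the second take
$$a_0=0,\qquad a_i=\min\{b,2^{i-1}\sigma\}/\sqrt k\quad(i\ge1).$$
Both signals are admissible and have the stated norms.

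A target is *public* once it has been disclosed to the observer, and *hidden* otherwise. After the replacements in frame $n$, the observer receives three things in order.

1. **Side information.** This consists of the columns of $G_n$ outside the lanes of the live hidden targets, and the residual $r$ obtained by subtracting the public targets' contribution from $y_n$.
2. **A message.** This consists of $w_n$ and the list $\mathcal L_n$ of positions of the $\lceil\sqrt N\rceil$ largest entries of $\hat x_n$ in magnitude. It takes at most $e^{B'}$ values, where $B'=B+N^{2/3}$.
3. **A disclosure.** Lemma VII.2 is applied to the conditional density of the live hidden targets relative to their prior. Its overhead is denoted by $\zeta_n$. The constant $\kappa$ is chosen in Appendix E.

Let $\mathcal F_n$ be the observer's information at the end of frame $n$. Given $\mathcal F_n$, the live hidden targets have a dense law. Replacement preserves this property, because it drops some coordinates and appends independent ones.

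Each target has a deterministic norm. Given $\mathcal F_{n-1}$ and all targets, the residual is therefore $\mathcal N(0,VI)$, where $V$ is $\sigma^2$ plus the known energy of the live hidden targets. It is also independent of the disclosed columns. Thus the side information does not change the conditional law of the targets.

Let $\iota_n$ be the information density between the message and the live hidden targets, conditional on $\mathcal F_{n-1}$ and the side information.

### D. Information in one frame

**Lemma VII.4.** *Fix $\kappa$, and let the constant in Theorem III.1 be large enough in terms of $\delta$ and $\kappa$. Condition on $\mathcal F_{n-1}$, and suppose that at most $\eta k$ live targets are public. Outside a set of side information of probability $2e^{-u}$, the conditional law of $\iota_n$ satisfies*
$$\mathbb E\iota_n^+\le C_1k',\qquad \mathbb P(\iota_n>K/u)\le7e^{-u}.$$
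*The constant $C_1$ depends on $\delta$ but not on $\kappa$.*

*Proof.* We apply Lemma VII.3 with $\gamma=\mathcal N(0,I_M)$. Here $z$ describes the live hidden targets, $\Gamma$ is their set of positions, and $g$ consists of the corresponding columns of $G_n$. Given $z$, $g$ and the side information, the other columns in their lanes are independent with law $\gamma$. The message is a function of the columns in these lanes, which we pad with dummy columns to obtain $N$.

Let $a$ be the largest norm of a live target. Either all live targets have norm at least $a/2$, or $\sigma^2=ka^2$. In both cases $V\ge ka^2/8$. Set
$$\lambda=C_\delta\big(1+\sqrt{Mh/K}+\omega\big),$$
and note that $M/K\le1+2\omega$. Write $\varphi_v$ for the density of $\mathcal N(0,vI_M)$. The chi-square tail bound gives
$$\|r\|^2\le(2M+3u)V \tag{11}$$
except with probability $e^{-u}$.

*Small sets of columns.* If $I\subset\Gamma$ and $|I|\le k/16$, then $\|x_I\|^2\le V/2$. Given $(z,r)$, the density of $g_I$ relative to $\gamma^I$ is
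$$\frac{\varphi_{V-\|x_I\|^2}(r-g_Ix_I)}{\varphi_V(r)}\le\exp\sum_{j\in I}\frac{Mx_j^2+x_j\langle r,g_j\rangle}{V}. \tag{12}$$
Under the same conditioning, $g_j\sim\mathcal N(x_jr/V,(1-x_j^2/V)I_M)$. If (11) holds, then $x_j\langle r,g_j\rangle/V$ is Gaussian with mean and variance at most $v=8(2M+3u)/k$. It exceeds $v+2\sqrt{vu}$ with probability at most $e^{-2u}$.

Let $\mathcal G_1$ be the event that the summand in (12) is at most $\lambda$ for every $j\in\Gamma$. For large $C_\delta$, this event fails with conditional probability at most $Ke^{-2u}\le e^{-u}$. On $\mathcal G_1$, inequality (6) holds for $|I|\le k/16$. Denseness gives $\mathbb P(I\subset\Gamma)\le2(e^\kappa/N_1)^{|I|}$. For such sets, therefore,
$$\mathbb P(\mathcal G_1,\ I\subset\Gamma,\ g_I\in\cdot\mid r)\le2(e^{\kappa+\lambda}/N_1)^{|I|}\gamma^I. \tag{13}$$

*Large sets of columns.* Index $g$ and the hidden entries $x$ by their cells. Let $x'$ be formed from independent uniform unit vectors $\xi'$ with the same amplitudes. Define
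$$\Lambda(g,r)=\frac{\mathbb E_{\xi'}\varphi_{\sigma^2}(r-gx')}{\varphi_V(r)},\qquad \Theta=\sup_{\xi}\ \mathbb E_{\xi'}\left(\frac{V}{\|x-x'\|^2+2\sigma^2}\right)^{M/2}.$$
We claim that $\log\Theta\le CK(1+\omega)$.

If $M>(1-\delta)K$, this follows from $V\le\sigma^2+b^2$. If $\sigma^2\ge ka^2$, then $V\le2\sigma^2$ and $\Theta\le1$. In the remaining case, $V\le2ka^2$ and $\|x-x'\|^2\ge ka^2Y/4$, where
$$Y=\frac1k\sum_{i\text{ live, hidden}}\|\xi_i-\xi_i'\|^2 .$$
A spherical cap of radius $\rho$ has measure at most $C_d\rho^{d-1}$. Hence $\mathbb E e^{-\|\xi_i-\xi_i'\|^2/y}\le Cy^{(d-1)/2}$. Our parameters satisfy
$$(d-1)(1-\eta)k\ge(1-\delta/2)K\ge M+1.$$
For $y\le1$, it follows that
$$\mathbb P(Y\le y)\le e^k\,\mathbb Ee^{-kY/y}\le C^ky^{(M+1)/2}.$$
Thus $\Theta\le8^{M/2}\sup_\xi\mathbb EY^{-M/2}\le8^{M/2}(1+MC^k)$, which proves the claim.

For fixed $z$ and $\xi'$, averaging over $g$ and the noise gives
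$$\mathbb E\varphi_{\sigma^2}(r-gx')=\big(2\pi(\|x-x'\|^2+2\sigma^2)\big)^{-M/2}.$$
Under (11), $\varphi_V(r)\ge(2\pi V)^{-M/2}e^{-M-3u/2}$. By Markov's inequality, the probability that (11) holds and $\Lambda>\Theta e^{M+4u}$ is at most $e^{-2u}$.

Let $\mathcal G_2=\{\Lambda\le e^{\lambda K}\}$. For large $C_\delta$ we have $\Theta e^{M+4u}\le e^{\lambda K}$. Outside a set of $r$ of probability $2e^{-u}$, therefore, (11) holds and $\mathbb P(\mathcal G_2^c\mid r)\le e^{-u}$.

Given $r$, the law of $(z,g)$ is the law of $z$ times $\gamma^{\Gamma}$, weighted by $\varphi_{\sigma^2}(r-gx)/\varphi_V(r)$. Bound the law of $z$ by $2e^{\kappa k}$ times its prior, and integrate out the unit vectors. The weight becomes $\Lambda$, so
$$\mathbb P(\mathcal G_2,\ I\subset\Gamma,\ g_I\in\cdot\mid r)\le2e^{\kappa k+\lambda K}N_1^{-|I|}\gamma^I. \tag{14}$$

*Applying Lemma VII.3.* If $|I|>k/16$, then $K\le32d|I|$. So (13) and (14) give (5) for $\mathcal G=\mathcal G_1\cap\mathcal G_2$, with
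$$q=L_0K/N,\qquad L_0=\exp(C_{\delta,\kappa}\lambda).$$
Choose the constant in Theorem III.1 so that $L\ge(100(\lambda+3)L_0)^2$ and $\log L\ge\lambda+3$. Then (3) gives
$$q\le N^{-2/3},\qquad qB'\le s+1,\qquad B'/N\le2/(h^2L),\qquad \lambda+3\le h .$$
With $t=7q\sqrt{NB'}+u$, the assumption $K\ge Ch^3$ yields
$$(\lambda+3)t\le\frac{K}{10h}+3h^2\le\frac Ku\le\frac k{16}.$$
Thus (6) holds in the required range, and Lemma VII.3 gives the tail bound. Since $\mathbb Ee^{-\iota_n}\le1$, it also gives
$$\mathbb E\iota_n^+\le\mathbb E\iota_n+1\le C_0(s+2)+1\le C_1k'. \qquad ∎$$

### E. Temporal bound derivation

Choose $\kappa=2d(4C_1+6)/\eta$. Fix $n\le e^h$ and put $n_0=\max\{0,n-T\}$. Let $A$ be the set of targets made public in frames $n_0+1,\dots,n$. Split it into $A_{\rm old}$, born by frame $n_0$, and $A_{\rm new}$, born later. If $n_0=0$, count all of $A$ as new. Every public target that is live at frame $n$ belongs to $A_{\rm new}$.

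Let $f^{(i)}$ be the conditional density, given $\mathcal F_i$, of all hidden targets up to the horizon, including dead and unborn ones. Let $Z$ denote the true values of the targets, and let $H$ be the set still hidden at frame $n$.

Each message and each disclosure depends on the hidden targets only through the live ones. Bayes' rule and Lemma VII.2 therefore give
$$f^{(n)}(Z_H)\le f^{(n_0)}(Z_A,Z_H)\exp\Big(\sum_{i=n_0+1}^n(\iota_i+\zeta_i)-\kappa|A|\Big).$$
At time $n_0$, unborn targets are independent with their prior law, and the live hidden targets have a dense law. Hence $f^{(n_0)}_A\le2e^{\kappa|A_{\rm old}|}$.

The ratio $U=f^{(n_0)}(Z_H\mid Z_A)/f^{(n)}(Z_H)$ has conditional mean at most one given $\mathcal F_n$, because its numerator is a probability density in $Z_H$. We obtain
$$\kappa|A_{\rm new}|\le\log(2U)+\sum_{i=n_0+1}^n(\iota_i+\zeta_i). \tag{15}$$
Information acquired before frame $n_0$ has cancelled from this inequality.

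Define $\tilde\iota_i=\min\{\iota_i^+,K/u\}$ when the hypothesis of Lemma VII.4 holds at frame $i$ and the side information is not exceptional. Otherwise set $\tilde\iota_i=0$. Since $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E[e^{u\tilde\iota_i/K}\mid\mathcal F_{i-1}]\le\exp(2C_1k'u/K).$$
Use this bound, $\mathbb E[e^{\zeta_i/2}\mid\mathcal F_{i-1}]\le2$ and $\mathbb EU\le1$ in Markov's inequality. Each of the following then fails with probability at most $e^{-u}$:
$$\sum_{i=n_0+1}^n\tilde\iota_i\le(4C_1+1)K,\qquad \sum_{i=n_0+1}^n\zeta_i\le2T\log2+2u\le4K,\qquad \log(2U)\le K .$$
Also, the probability that the hypothesis of Lemma VII.4 holds at frame $i$ but $\iota_i>\tilde\iota_i$ is at most $9e^{-u}$.

Exclude these events for all frames up to $e^h$. Suppose that $n$ were the first frame ending with more than $\eta k$ live public targets. The hypothesis of Lemma VII.4 would hold in all frames up to $n$. Then (15) would give
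$$|A_{\rm new}|\le(4C_1+6)K/\kappa\le\eta k,$$
a contradiction.

It remains to bound the estimation error. The list $\mathcal L_n$ is known to the observer. By denseness, the probability that it meets at least $\lceil\eta k\rceil$ live hidden targets is at most
$$2\big(e^\kappa|\mathcal L_n|/N_1\big)^{\lceil\eta k\rceil}\le2\big(4e^\kappa N^{-1/6}\big)^{\lceil\eta k\rceil}\le e^{-u}.$$
Exclude these events too. The total excluded probability is at most $13e^{h-u}\le e^{-h}$.

For $T\le n\le e^h$, let $I$ be the set of positions of the live targets that avoid $\mathcal L_n$. At most $2\eta k$ targets are omitted, and all live norms are within a factor of two of each other. Thus
$$\|(x_n)_I\|\ge(1-8\eta)\|x_n\|.$$
If $\|\hat x_n\|>2\|x_n\|$, then (4) is immediate. Otherwise every entry of $\hat x_n$ outside $\mathcal L_n$ has magnitude at most $2N^{-1/4}\|x_n\|$. Since $|I|\le N^{1/3}$,
$$\|\hat x_n-x_n\|\ge(1-8\eta-2N^{-1/12})\|x_n\|\ge(1-\delta)\|x_n\| .$$
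This proves Theorem III.1. ∎

### F. Analysis of the multiscale filter

We return to the notation of Section IV and prove by induction that $\|\hat x_n-x_n\|\le e_n$.

*The $\ell_1$ step.* Suppose the bound holds at frame $n-1$. Given the past, the vector $G'(x_{n-1}-\hat x_{n-1})+\epsilon'$ is Gaussian with variance at most $2e_{n-1}^2$ per entry. The chi-square tail bound and Fact 1 give
$$\|p_n-x_n\|\le C_2e_{n-1} \tag{16}$$
except with probability $3e^{-cM'}$.

*The averages.* Condition also on $(G',y')$. Before rounding, $z_n[i]-x_n[i]$ is the mean of $M'$ independent centered products of Gaussian variables. Under (16), their subexponential norms are at most $Ce_{n-1}$. Multiplying by the indicator of (16) gives martingale differences for which this bound always holds.

Consider a visit of $2^j$ frames ending at frame $n$, and treat level zero as a visit of one frame. Throughout the visit the norms are at most $2Ce_n$. By Bernstein's inequality, the average of these differences exceeds $\tau_{j,n}/2$ in magnitude with probability at most
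$$2\exp\big(-cM'2^j\tau_{j,n}^2/e_n^2\big)=2\exp\big(-c'M'/(sDJ)\big)\le e^{-5h}.$$
Rounding adds at most $\tau_{j,n}/2$. A union bound over coordinates, levels and frames makes the total failure probability, including that of (16), at most $e^{-h}$. We exclude these failures. As long as the induction holds, each computed average is then within $\tau_{j,n}$ of the corresponding average of the signal.

*The induction step.* If $n<T$, the final projection gives error at most $2b\le e_n$. Let $n\ge T$. For $j\ge1$, call coordinate $i$ *$j$-quiet* if it has been constant during the last $2^{j+1}D$ frames. Call every coordinate $0$-quiet.

All frames used in the current entry $v_j[i]$ lie in that period. Also $e_{n'}\le2e_n$ for $n'\ge n-T$. A $j$-quiet coordinate therefore satisfies
$$|v_j[i]-x_n[i]|\le4\tau_{j,n},\qquad v_j[i]=0\ \text{ if }x_n[i]=0 .$$

Let $j$ be the largest level at which $i$ is quiet. If $j<J$, its error after clipping at level $j$ is at most $8\tau_{j,n}$. The later intervals all contain $x_n[i]$, so clipping to them cannot increase the error. There are at most $2^{j+2}sD$ such coordinates, since each has changed during the last $2^{j+2}D$ frames.

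If $j=J$, the error is at most $4\tau_{J,n}$, and it is zero when $x_n[i]=0$. The final projection does not increase the total error. Using $S\le2^JsD$, we get
$$\|\hat x_n-x_n\|^2\le\sum_{j=0}^{J-1}2^{j+2}sD\,(8\tau_{j,n})^2+S(4\tau_{J,n})^2\le\frac{256J+16}{300J}\,e_n^2\le e_n^2 .$$

*Memory.* A table entry is nonzero only if its coordinate was nonzero during the last $T$ frames. Each table thus has at most $S+sT\le5S$ nonzeros. There are at most $J\lceil N/D\rceil$ running sums. Every stored value is determined by an integer multiple of $\sigma/(50N)$ of magnitude at most $CSb$. A value and its index therefore take $O(h)$ bits. Since $J\le C\log(2S)$, Theorem IV.1 follows. ∎
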